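# On Global Convergence of Projected Gradient Descent for Random Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent (PGD) for unit-modulus least squares (UMLS) is known to converge linearly near a nondegenerate local minimum. This leaves open whether the point it reaches is optimal. We answer the question for an $M\times N$ complex Gaussian matrix and a target of norm about $\ell N$. Targets with $\ell>\sqrt\pi/2$ cannot be fitted exactly, and for them we establish a threshold at $M=2\ell^2N/\log N$. Below it, with high probability, there is exactly one local minimum. PGD reaches it from almost every initial point, with asymptotic rate $1-\Theta(N^{-1/2})$, and a variant with a curvature check reaches it in polynomial time from every initial point. At $a>1$ times the threshold, the expected number of local minima with nonzero residual is $\exp(N^{1-1/a+o(1)})$. Semidefinite relaxation already loses tightness at $M\asymp\sqrt N$. Hence, over a polynomially wide range of dimensions, PGD solves instances on which the relaxation has a gap.

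## I. Introduction

Given $\Phi\in\mathbb C^{M\times N}$ and $h\in\mathbb C^M$, the UMLS problem is

$$\min_{w\in\mathbb T^N} f(w)=\tfrac12\|\Phi w-h\|^2,\qquad \mathbb T^N=\{w\in\mathbb C^N:|w_i|=1\ \text{for all } i\}.\tag{1}$$

It models phase-only beamforming [2], constant-envelope precoding [3] and nulling with reconfigurable surfaces [4]. In precoding, $N$ antennas of fixed amplitude must deliver the symbols $h$ to $M$ users. The standard channel model takes $\Phi$ to be complex Gaussian.

The problem is NP-hard [5]. Two common approaches are semidefinite relaxation (SDR) [6] and the much cheaper PGD [2]. Vu, Raich and Fu [1] found the exact linear rate of PGD near a local minimum, in terms of its Hessian and multipliers. Their theorem does not say whether that minimum is global, or how large the rate is on a typical instance. Experiments report very good solutions when antennas greatly outnumber constraints [3], [4].

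This paper gives a global analysis for Gaussian $\Phi$. One consequence is that PGD finds a global minimizer with high probability as soon as

$$N\ge \frac2\pi\,M\log N,$$

for any fixed target strength $\ell\neq\sqrt\pi/2$. For unreachable targets, SDR needs $N$ of order $M^2$ to be tight. Between these two scales the usual dual certificate does not exist, so we prove optimality by counting. We show that the expected number of local minima tends to one, and we locate the exact point where this fails.

Section II states the model and Section III reviews earlier work. Section IV contains the main results and their proofs, with the lemmas proved in the appendices. Section V gives the polynomial-time variant.

## II. Problem Statement

### A. Notation

We write $\mathbf 1$ for the all-ones vector and $n=\mathbf 1/\sqrt N$. The compression of a symmetric matrix $K$ to $\mathbf 1^\perp$ is $K_\perp$. A scalar added to a matrix means a multiple of the identity. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

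A *standard* matrix has independent $\mathcal{CN}(0,1)$ entries if it is complex, and independent $\mathcal N(0,1/2)$ entries if it is real. A *Rayleigh* variable $r$ has density $2re^{-r^2}$ on $r>0$. Thus $\mathbb Er=\ell_0:=\sqrt\pi/2$ and $\mathbb Er^{-1}=2\ell_0$.

Constants $C$ do not depend on $N$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one. We write $Z=\Theta_P(b)$ if $Z>0$ w.h.p. and both $Z/b$ and $b/Z$ are bounded in probability.

### B. The Gaussian Model

The matrix $\Phi$ is standard, $h$ is deterministic, and $L=\|h\|$. We let $M,N\to\infty$ with

$$\frac LN\to\ell\in(0,\infty),\qquad \frac{MN\log N}{2L^2}\to a\in[0,\infty).\tag{2}$$

Put $d=2M-2$. Since $M=O(N/\log N)$, we have $\|\Phi\|^2=(1+o_P(1))N$. Symmetrization and contraction give

$$\max_{w\in\mathbb T^N}\|\Phi w\|=\max_{\|e\|=1}\sum_i|(\Phi^*e)_i|\le\ell_0N+O_P(\sqrt{MN}).\tag{3}$$

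Derivatives of $f$ are taken in the angles $\theta_i=\arg w_i$, and $H$ denotes the Hessian. At a stationary point there are real multipliers $\gamma_i$ such that, with $\Gamma=\operatorname{diag}(\gamma)$ and $\Phi_w=\Phi\operatorname{diag}(w)$,

$$\Phi^*(\Phi w-h)=\Gamma w,\qquad H=\operatorname{Re}(\Phi_w^*\Phi_w)-\Gamma .$$

This is the reduced Riemannian Hessian of [1].

**Definition 1.** $\mathcal N$ is the number of stationary points with $H\succeq0$ and $\Phi w\ne h$.

### C. PGD and SDR

With $\mathcal P$ denoting entrywise normalization, the PGD update is

$$w^{(k+1)}=\mathcal P\big(w^{(k)}-\eta\,\Phi^*(\Phi w^{(k)}-h)\big).$$

A zero entry is sent to $1$. We use $\eta=\eta_0/N$ with $\eta_0\in(0,1)$ fixed, so that $\eta\|\Phi\|^2$ is bounded away from $1$ w.h.p.

SDR minimizes $\frac12\operatorname{tr}([\Phi,-h]^*[\Phi,-h]Z)$ over Hermitian $Z\succeq0$ with unit diagonal. It is *tight* if its value equals that of (1).

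## III. Preliminaries

### A. Existing Results on PGD

Tranter et al. [2] proved convergence to the set of stationary points. In [1], the asymptotic rate at a stable fixed point with $H\succ0$ is identified as the spectral radius $\rho(M_\eta)$ of

$$M_\eta=I-\eta(I-\eta\Gamma)^{-1}H .$$

Global guarantees exist for the related problem of synchronization [7]–[10]. They rest on a positive semidefinite dual certificate, and so apply only where SDR is tight.

### B. Counting Minima of Random Functions

The Kac–Rice method has been used to study the disappearance of spurious critical points on spheres [11]–[13], including least squares with a unit-norm constraint [12]. Huang and Sellke [14] extended it to approximate critical points and drew algorithmic conclusions. Recent work treats empirical risks [15], [16]. Problem (1) differs in having $N$ constraints and a normalized Hessian whose gap vanishes.

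Our guiding picture comes from the physics of vector spin glasses [17]–[19]. In that language, the variables $r_i$ below are cavity fields, $c$ is an Onsager reaction, and $A<1$ is the de Almeida–Thouless condition. The divergence of $\mathbb Er^{-2}$ for planar spins, which produces our $\log N$, is also known there. Our proofs do not use those nonrigorous calculations.

## IV. Convergence Analysis

### A. Solution Properties

Let $w$ have residual $e=h-\Phi w$ of norm $\nu>0$. Choose a unitary $U$ with $Ue=\nu e_1$, and write

$$U\Phi_w=\begin{bmatrix}(x+iy)^\top\\ G\end{bmatrix},\qquad \Xi=\begin{bmatrix}\operatorname{Re}G\\ \operatorname{Im}G\end{bmatrix}\in\mathbb R^{d\times N},\qquad v=G\mathbf 1,\qquad T=\nu+\sum_ix_i .$$

Then $T^2+(\sum_i y_i)^2+\|v\|^2=L^2$. With $X=\operatorname{diag}(x)$, differentiation gives

$$\nabla f=\nu y,\qquad H=\nu K+yy^\top,\qquad K:=X+\frac{xx^\top+\Xi^\top\Xi}{\nu}.$$

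A stationary point has $y=0$ and $\gamma=-\nu x$, so it is described by the *triple* $(x,G,T)$. We only consider sets of triples that are invariant under $G\mapsto VG$ for unitary $V$.

**Lemma 1.** *The expected number of stationary points with nonzero residual and triple in $\mathcal A$ is*

$$\mathfrak m(\mathcal A)=\sum_{T=\pm\sqrt{L^2-\|v\|^2}}\ \int_{\mathbb R^N}\mathbb E_G\Big[1_{\mathcal A}\,\frac{\nu^{d+1}}{L^d|T|}\,|\det K|\Big]\prod_i2e^{-x_i^2}\,dx .\tag{4}$$

*Here $G$ is standard, $\nu=T-\sum x_i$, and the integrand is zero unless $\|v\|<L$ and $\nu>0$.*

*For a fixed $w$, the law of $(x,y,G,T)$ is given by the same formula with $T^2=L^2-\|v\|^2-(\sum y_i)^2$, and with $|\det K|\prod_i2e^{-x_i^2}dx$ replaced by $\pi^{-N}e^{-\|x\|^2-\|y\|^2}dx\,dy$.*

In particular $\mathbb E\mathcal N=\mathfrak m(K\succeq0)$. The conditions $\det K=0$ and $\eta\gamma_i=1$ define $\mathfrak m$-null sets. Almost surely, then, every point counted by $\mathcal N$ is a nondegenerate local minimum, and no stationary point has $\eta\gamma_i=1$.

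Put $\Lambda=(\log N)^{1/8}$ and $\varepsilon=\Lambda^{-2}$.

**Definition 2.** A triple with $\nu>0$ is *regular* if $|\sum x_i-\ell_0N|\le\varepsilon N$, $\|v\|\le\varepsilon N$ and $\min x_i\ge-\varepsilon$.

For $\ell<\ell_0$ and large $N$, no triple is regular. For $\ell>\ell_0$, regular triples have $T=(\ell+o(1))N$ and $\nu=(\ell-\ell_0+o(1))N$.

**Lemma 2.** *If $\ell\ne\ell_0$, then $\mathfrak m(K\succeq0,\ \text{not regular})\to0$.*

### B. Algorithm Properties

**Lemma 3.** *Let $\Phi,h$ be deterministic and $0<\eta\|\Phi\|^2<1$. Suppose no stationary point has $\eta\gamma_i=1$. Then, from almost every point of $\mathbb T^N$, PGD converges to a stationary point with $H\succeq0$. If $H\succ0$ there and $\lambda=\lambda_{\min}(H)$, then*

$$\frac{\eta\lambda}{1+\eta\lambda}\le1-\rho(M_\eta)\le\frac{\eta\lambda}{1-\eta\|\Phi\|^2}.$$

### C. Main Results

**Theorem 1 (landscape).** *Assume (2).*

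1. *If $\ell<\ell_0$, then $\mathbb E\mathcal N\to0$. W.h.p. every local minimum solves $\Phi w=h$.*
2. *If $\ell>\ell_0$ and $a<1$, then $\mathbb E\mathcal N\to1$. W.h.p. the global minimizer $w^\star$ is unique and is the only stationary point with $H\succeq0$. Moreover $\lambda_{\min}(H(w^\star))=\Theta_P(\sqrt N)$.*
3. *If $\ell>\ell_0$ and $a>1$, then $\log\mathbb E\mathcal N=N^{1-1/a+o(1)}$.*

**Theorem 2 (PGD).** *In cases 1 and 2, w.h.p. PGD converges to a global minimizer from almost every initial point. In case 2 the convergence is linear, with $1-\rho(M_\eta)=\Theta_P(N^{-1/2})$.*

**Theorem 3 (SDR).** *In case 2, SDR is tight w.h.p. if $M/\sqrt N\to0$. If $M/\sqrt N\to\infty$, then w.h.p. it is not tight.*

If $N\ge(2/\pi)M\log N$ and $\ell>\ell_0$, then $a\le\ell_0^2/\ell^2<1$. This gives the condition quoted in the introduction. Case 3 shows that the threshold is sharp for the expected count. It does not assert that spurious minima exist with high probability.

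### D. Proof of Theorems 1–3

Case 1 of Theorem 1 follows from Lemma 2. From now on $\ell>\ell_0$. We compare $\mathfrak m$ with a product law. Define

$$R=\sqrt{L^2+dN/2},\qquad c=\frac d{2R},\qquad T_0=\frac{L^2}R=R-cN,\qquad \kappa=\frac{cN}R .$$

Then $c\asymp\kappa\asymp M/N$ and $\frac12\kappa\log N\to a$. When $T^2+\|v\|^2=L^2$,

$$2cT+Nc^2+c\|v\|^2/T_0=d-c(T-T_0)^2/T_0.\tag{5}$$

Put $r_i=x_i+c$ and, for a level $u>0$, $\bar r_i=\max(r_i,u)$. The law $P_u$ is specified as follows.

- The $r_i$ are independent with density $2\bar re^{-r^2}/Z_u$ on $[-u,\infty)$. Here $Z_u=1+O(u^2)$.
- Independently, $G=\tilde GS$, where $\tilde G$ is standard and $S=(I-\kappa nn^\top)^{1/2}$.
- $T$ is the positive root. Outcomes with $\|v\|\ge L$ count as not regular.

Relative to the standard law, $G$ has density $(R/L)^de^{-c\|v\|^2/T_0}$. Also $\mathbb E\|v\|^2=L^2-T_0^2$. Given $(x,v)$, the restriction of $\Xi$ to $\mathbf 1^\perp$ is standard. Define

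$$W_u=1_{\rm regular}\Big(\frac\nu R\Big)^d\frac\nu T\,\det(K_\perp)\,e^{c\|v\|^2/T_0}\prod_i\frac{Z_ue^{r_i^2-x_i^2}}{\bar r_i}.$$

We have $\det K_\perp=(n^\top K^{-1}n)\det K$. So, on regular triples with $K\succ0$ and $\min r_i\ge-u$,

$$\frac{d\mathfrak m}{dP_u}=\frac{W_u}{n^\top K^{-1}n}\le(n^\top Kn)\,W_u\le CW_u.\tag{6}$$

Call a sequence $u_0$ *admissible* if $N^{-1/2}\Lambda^{-1/4}\le u_0\le\varepsilon$ and $\limsup\kappa\log(1/u_0)<1$. The threshold enters through this condition.

**Lemma 4.** *If $u_0$ is admissible, then $\|W_u\|_{3/2}\le Ce^{CNu^2}$ under $P_u$, uniformly for $u\in[u_0,2\varepsilon]$.*

By (6) and Hölder's inequality,

$$\mathfrak m(\mathcal A,\ K\succeq0,\ \text{regular},\ \min r_i\ge-u)\le Ce^{CNu^2}P_u(\mathcal A)^{1/3}.\tag{7}$$

The next lemma removes the restriction on $\min r_i$.

**Lemma 5.** *If $u_0$ is admissible, then $\mathfrak m(K\succeq0,\ \min r_i<-u_0)\to0$.*

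Let $a<1$. Then $u_0=N^{-1/2}\Lambda^{-1/4}$ is admissible, and we write $P_*,W_*$ for $P_{u_0},W_{u_0}$. Lemmas 2 and 5 and (7) give

$$\mathfrak m(\mathcal A,\ K\succeq0)\le CP_*(\mathcal A)^{1/3}+o(1).\tag{8}$$

Thus a property that is typical under $P_*$ holds w.h.p. at every point counted by $\mathcal N$.

**Lemma 6.** *Let $a<1$ and $\chi=2\ell_0-1/\ell>0$. Under $P_*$:*

- *(a) $\lambda_{\min}(K)=\Theta_P(N^{-1/2})$.*
- *(b) $n^\top K^{-1}n\ge\chi-o_P(1)$.*
- *(c) $\mathbb EW_*\to\chi$.*
- *(d) The Hermitian matrix $K_{\mathbb C}=X+(xx^\top+G^*G)/\nu$ is w.h.p. positive definite if $M/\sqrt N\to0$. It has a negative eigenvalue w.h.p. if $M/\sqrt N\to\infty$.*

Fix $\delta\in(0,1)$, and let $\mathcal T$ be the event that $K\succ0$ and $n^\top K^{-1}n\ge(1-\delta)\chi$. Then $P_*(\mathcal T)\to1$. By Lemma 4, $W_*$ is uniformly integrable. Lemmas 2 and 5, together with (6) and (8), now give

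$$\mathbb E\mathcal N\le\frac{\mathbb E[W_*1_{\mathcal T}]}{(1-\delta)\chi}+o(1)=\frac1{1-\delta}+o(1).$$

By (3), w.h.p. every residual is nonzero. Every global minimizer is then counted, so $\mathcal N\ge1$. Hence $\mathbb E\mathcal N\to1$ and $\mathcal N=1$ w.h.p. The Hessian estimate follows from Lemma 6(a), (8) and $H=\nu K$. This proves case 2, and Lemma 3 gives Theorem 2.

SDR is strictly feasible. By duality and complementary slackness, it is tight exactly when $\Phi^*\Phi-\Gamma\succeq0$ at $w^\star$. This matrix is unitarily equivalent to $\nu K_{\mathbb C}$. Lemma 6(d) and (8) therefore prove Theorem 3.

Finally let $a>1$. For $0<b<1/(2a)$, the sequence $u_0=N^{-b}$ is admissible. Lemmas 2 and 5 and (7) give $\mathbb E\mathcal N\le C\exp(CN^{1-2b})$. Letting $b$ increase to $1/(2a)$ gives the upper bound in case 3. The last lemma completes the proof.

**Lemma 7.** *If $a>1$, then $\log\mathbb E\mathcal N\ge N^{1-1/a-o(1)}$.*

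## V. Implementation Aspects

Theorem 2 does not bound the time spent near saddle points. A curvature check removes this difficulty.

**Algorithm 1 (PGD with a curvature check).**

1. While $\|\nabla f\|>N^{-8}$, take PGD steps.
2. If $\lambda_{\min}(H)<-1/(2N)$, move $\theta$ by $N^{-4}$ along a corresponding unit eigenvector, and return to step 1. Choose the sign so that the first-order change of $f$ is nonpositive.
3. Otherwise, run PGD from the current point.

**Theorem 4.** *In case 2 of Theorem 1, the following holds w.h.p. Every $w$ with $\|\nabla f\|\le N^{-8}$ and $H\succeq-1/(2N)$ lies within $2N^{-4}$ of $w^\star$. From every initial point, Algorithm 1 reaches step 3 within $O(N^{20})$ iterations. For any $\delta\in(0,1/2)$, it is within $\delta$ of $w^\star$ after $O_P(\sqrt N)\log(1/\delta)$ further iterations.*

The proof is in Appendix H. The exponent $20$ is not optimized.

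## VI. Conclusion and Future Work

For Gaussian UMLS, PGD is globally optimal up to $M=(1-\delta)\,2\ell^2N/\log N$, far beyond the scale $\sqrt N$ where SDR loses tightness. In this range the local rate of [1] is $1-\Theta_P(N^{-1/2})$.

Above the threshold we have determined only the expected number of minima, and the typical number remains open. We have not treated the critical cases $a=1$ and $\ell=\ell_0$, structured matrices, or the total running time of PGD without the curvature check.

The appendices use three auxiliary lemmas on Wishart matrices. These are proved independently in Appendix I.

## Appendix A: Proof of Lemma 1

Let $\phi_i$ be the columns of $\Phi$. Stationarity means $\phi_i^*e=-\gamma_iw_i$. Stationary points with all $\gamma_i\ne0$ therefore correspond to pairs $(s,e)$, with $s\in\{\pm1\}^N$, that solve

$$h=F_s(e):=e+\sum_is_i\phi_i\frac{\phi_i^*e}{|\phi_i^*e|}.$$

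Almost surely any $M$ columns are independent. If $e\neq0$ and exactly $k\ge1$ multipliers vanish, then $e$ lies in a space of real dimension $2M-2k$ and $k$ phases are free. Such points thus occur only for $h$ in a null set.

Take $e=\nu e_1$. Then $x_i=s_i|\Phi_{1i}|$, and $G$ is standard and independent of $x$. Also $DF_s=I+\sum_jb_jb_j^\top/(\nu x_j)$, where $b_j\in\mathbb R^{2M}$ represents $i\phi_jw_j$. Hence $\det DF_s=\det K/\prod x_i$.

Let $\mathfrak m_L$ be the expected counting measure at target norm $L$. The area formula, unitary invariance and polar coordinates give, for invariant $\psi\ge0$,

$$\int_0^\infty\mathfrak m_L(\psi)L^{d+1}dL=\sum_s\int_0^\infty\mathbb E\Big[\psi\frac{|\det K|}{\prod|x_i|}\Big]\nu^{d+1}d\nu .$$

Summing over $s_i$ gives $x_i$ the measure $2|x_i|e^{-x_i^2}dx_i$. At fixed $(x,G)$ we have $L\,dL=T\,d\nu$. This proves (4) for almost every $L$.

After removing the factor $e^{-\|x\|^2-\|G\|_F^2}$, both sides are homogeneous of degree $2MN$ under joint scaling of $(x,G,T,L)$. So (4) holds for every $L$. The second statement follows in the same way from the map $e\mapsto e+\Phi w$, whose Jacobian is one. ∎

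## Appendix B: Proof of Lemma 2

Write (4) as a sum over the signs of $x$, with independent Rayleigh $|x_i|$. The matrix $K-X$ has rank at most $d+1$, so $K\succeq0$ allows at most $d+1$ negative signs. This leaves $e^{O(M\log(N/M))}=e^{o(\varepsilon^2N)}$ sign patterns. Fix one.

Let $q_i=x_i^2+\|Ge_i\|^2$. Suppose the first two conditions of Definition 2 hold, $K\succeq0$ and $x_i<-\varepsilon$. Then $K_{ii}\ge0$ forces $q_i\ge\varepsilon N/C$. By Gaussian and chi-square tail bounds, the event in the lemma has probability at most $e^{-\varepsilon^2N/C}$.

Expansion in principal minors and Hadamard's inequality give

$$\frac{\nu^{d+1}|\det K|}{|T|\prod|x_i|}\le\sum_{|J|\le d+1}\Big(\frac1{|T|}\prod_{i\in J}\frac1{|x_i|}\Big)\cdot\nu^{d+1-|J|}\cdot\prod_{i\in J}q_i .$$

The density of $\|v\|^2$ is at most $1/N$, so $\mathbb E[|T|^{-3/2};\|v\|<L]\le C$. By independence, the first factor has $L^{3/2}$ norm at most $C^{|J|+1}$. The other two have $L^{12}$ norms at most $(CN)^{d+1-|J|}$ and $(CM)^{|J|}$.

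Apply Hölder's inequality with the indicator of the event in $L^6$. Summing over $J$ and dividing by $L^d$, each pattern contributes at most $Ne^{CM-\varepsilon^2N/C}$. The total tends to zero. ∎

## Appendix C: Proof of Lemma 3

We follow the saddle-avoidance argument of [22]. By [21, Theorem 5.3], bounded PGD sequences for a semialgebraic problem converge when the step is smaller than the inverse Lipschitz constant of the gradient.

Write $z=w-\eta\Phi^*(\Phi w-h)$. At the limit, $z_i=|z_i|w_i$. So the limit is stationary with $1-\eta\gamma_i\ge0$, and the inequality is strict by hypothesis. The PGD map is smooth there, with derivative

$$M_\eta=(I-\eta\Gamma)^{-1}\big(I-\eta\operatorname{Re}(\Phi_w^*\Phi_w)\big).$$

All its eigenvalues are positive. One exceeds $1$ if $H\not\succeq0$.

At a general point, the Jacobian determinant times $\prod|z_i|^2$ is a trigonometric polynomial that vanishes when some $z_i=0$. It is nonzero at a global minimizer, since $H_{ii}\ge0$ gives $\gamma_i\le\|\Phi\|^2$ there. Hence the map is a local diffeomorphism off a closed null set, and preimages of null sets are null.

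By the center-stable manifold theorem, each fixed point with $H\not\succeq0$ has a neighborhood in which only a null set of points stays forever. Countably many such neighborhoods cover these fixed points. This proves the first claim.

Finally,
$$1-\rho(M_\eta)=\min_{\theta\ne0}\frac{\eta\,\theta^\top H\theta}{\theta^\top(I-\eta\Gamma)\theta},\qquad 1-\eta\|\Phi\|^2\preceq I-\eta\Gamma\preceq I+\eta H,$$
which gives the second claim. ∎

## Appendix D: Proof of Lemma 4

Put $Y=(X+xx^\top/\nu)_\perp$. Given $(x,v)$, the matrix $K_\perp$ has the form treated in Appendix I.

For $D=X+\zeta$ and $m_{pq}=p^\top D^{-1}q$, the rank-one update formulas give
$$N\det(Y+\zeta)=\det D\,\big[m_{\mathbf{11}}(1+m_{xx}/\nu)-m_{\mathbf 1x}^2/\nu\big].$$
Substituting $x=D\mathbf 1-\zeta\mathbf 1$ yields

$$\frac\nu T\det(Y+\zeta)=\Big[\Big(1+\frac{N\zeta}T\Big)\frac1N\sum_i\frac1{x_i+\zeta}-\frac NT\Big]\prod_i(x_i+\zeta).\tag{9}$$

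Apply Lemma 8 with $z=c$. Since $2cR=d$, Stirling's formula and Minkowski's inequality give

$$\|W_u\|_{3/2}\le C\sqrt d\sum_{k=0}^d(k+1)e^{-k/2}\int_{-\pi}^\pi\|V_{k,\varphi}\|_{3/2}\,d\varphi,\tag{10}$$

$$V_{k,\varphi}=1_{\rm regular}\,e^{-d+2\nu c\cos\varphi+c\|v\|^2/T_0}\,\frac\nu T|\det(Y+\zeta_k)|\prod_i\frac{Z_ue^{r_i^2-x_i^2}}{\bar r_i}.$$

Set $\psi=\zeta_k-c$, $b=-\operatorname{Re}\psi=c(1-\cos\varphi)$ and $s=\max(u,|\psi|)=o(1)$. Then
$$N|\psi|^2=\kappa d\,(1-\cos\varphi+t_k/2).$$

By (5) and $r_i^2-x_i^2=2cx_i+c^2$, the exponentials in $V_{k,\varphi}$ multiply to at most $\exp(-2bT+2b\sum r_i)$. Put $U_i'=Z_ue^{2br_i}/\bar r_i$ and $U_i=|r_i+\psi|U_i'$. By (9),

$$V_{k,\varphi}\le Ce^{-(1-o(1))d(1-\cos\varphi)}\Big(\prod_iU_i+\frac1N\sum_iU_i'\prod_{j\ne i}U_j\Big).$$

Direct integration gives $\|U_i'\|_{3/2}\le C$ and $\mathbb E[U_i^{3/2};r_i<s]\le Cs^2$. On $r_i\ge s$ we use $U^{3/2}\le(3U^2+1)/4$ together with

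$$\mathbb E[U_i^2;r_i\ge s]=Z_u\int_s^\infty2\Big(r-2b+\frac{|\psi|^2}r\Big)e^{4br-r^2}dr\le1+Cs^2+2|\psi|^2\log\frac1s .$$

Here the terms $r-2b$ integrate exactly to $e^{4bs-s^2}$. Thus $\|U_i\|_{3/2}\le\exp(Cs^2+|\psi|^2\log(1/s))$. With $\alpha=\kappa(\log(1/s)+C)$, independence gives

$$\|V_{k,\varphi}\|_{3/2}\le C\exp\Big(CNu^2-(1-\alpha-o(1))\,d(1-\cos\varphi)+\tfrac12\alpha ke^{k/d}\Big).$$

By admissibility, $\alpha\le\alpha_0$ for a fixed $\alpha_0<1$. Choose $\delta>0$ with $\alpha_0e^\delta<1$. For $k>\delta d$ we have $s\ge c\sqrt\delta$, so $\alpha=o(1)$. Hence $\alpha e^{k/d}$ is bounded away from $1$ for all $k$. The integral in (10) contributes $O(d^{-1/2})$ and the series converges. ∎

## Appendix E: Proof of Lemma 5

We use the following consequence of interlacing. A perturbation of bounded rank, or compression to a hyperplane, changes the sum of a monotone function $F$ over the eigenvalues by $O(\sup|F|)$.

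Fix $u\in[u_0,2\varepsilon]$ and put $\Delta=\Lambda^6Nu$. We claim that, for some fixed $A_1<1$, each of the following fails on regular triples with $P_u$-probability at most $Ce^{-\Lambda Nu^2/C}$:

$$\frac\kappa{2N}\sum\bar r_i^{-2}\le A_1,\qquad\sum\bar r_i^{-3/2}\le CN,\qquad\nu+\frac12\sum\bar r_i^{-1}\ge R-\frac\Delta2 .\tag{11}$$

We have $\mathbb E\bar r^{-2}\le2\log(1/u)+C$ and $\mathbb E\bar r^{-3/2}\le C$. Bernstein's inequality bounds the first two failure probabilities by $e^{-Nu^2/(C\kappa)}$ and $e^{-Nu^{3/2}/C}$. These suffice because $\kappa\le C\Lambda^{-8}$ and $u\le2\Lambda^{-2}$.

For the third inequality, write
$$\nu+\tfrac12\sum\bar r_i^{-1}-R=(T-T_0)+\sum\big(\tfrac12\bar r_i^{-1}-r_i\big).$$
The last sum has mean $O(Nu)$. The lower-tail bound for sums of nonnegative variables, applied to $\sum\bar r_i^{-1}$, gives $e^{-\Delta^2/(CN\log N)}$. Sub-Gaussian tails for $\sum r_i$ give $e^{-\Delta^2/(CN)}$. Chi-square tails for $\|v\|^2$ give $e^{-\min(\Delta^2/M,\Delta)/C}$. This proves the claim.

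Since $Nu^2\ge\Lambda^{-1/2}$, we have $\kappa/(Nu^2)=o(1)$, $u^{-3/2}=o(N)$ and $u^{-1}=o(\Delta)$. By interlacing, (11) implies the hypotheses of Lemma 10 for $Y$. Testing $Y$ on $e_i-\mathbf 1/N$ gives $\lambda_{\min}(Y)\le\min x_i+C/N$. So, whenever $K\succeq0$,

$$0\le\lambda_{\min}(K)\le\min r_i+C/N+Z,\tag{12}$$

with $Z$ as in Lemma 10. For $m=\lceil\Lambda Nu^2\rceil$, that lemma gives, conditionally on $(x,v)$,

$$\|Z\|_m\le Cu\big(\sqrt{\kappa\Lambda}+\Lambda u+\kappa\Lambda^6\big)=o(u).$$

By Markov's inequality,
$$P_u(K\succeq0,\ \text{regular},\ \min r_i<-u/2)\le Ce^{-\Lambda Nu^2/C}.$$
Apply (7) and sum over $u=2^ju_0\le2\varepsilon$ with $j\ge1$. The sum tends to zero because $\Lambda\to\infty$ and $\Lambda Nu_0^2\to\infty$. Lemma 2 covers the triples that are not regular. ∎

## Appendix F: Proof of Lemma 6

We begin with a reduction that is used again in Appendix G. Let $0<z=O(\kappa)$, and suppose $r=x+z\mathbf 1$ has positive entries with $\sum r_i^{-1}\le CN$. Put
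$$\nu_+=T_0-\sum x_i+\sqrt N,\qquad Y'=S^{-1}XS^{-1}.$$
Write $\Xi=\tilde\Xi S$, where $\tilde\Xi$ is standard and independent of $x$. When $\nu>0$ and $|T-T_0|\le\sqrt N$,

$$K\succeq S\big(Y'+\tilde\Xi^\top\tilde\Xi/\nu_+\big)S.\tag{13}$$

The matrix $Y'-X$ has rank at most two. By Cauchy–Schwarz, $nn^\top\preceq C\operatorname{diag}(r)$, so
$$Y'+z=S^{-1}(\operatorname{diag}(r)-z\kappa nn^\top)S^{-1}\succeq r_{\min}/2 .$$
Also $Y+z\succeq r_{\min}$. By interlacing, the parameters of Lemma 9 for both $(Y,\nu)$ and $(Y',\nu_+)$ satisfy

$$\begin{aligned}A&=\frac{z^2}d\Big(\sum r_i^{-2}+O(r_{\min}^{-2})\Big),\qquad\mu\le\frac{2z}{\sqrt d\,r_{\min}},\\ B&=\frac z{\sqrt d}\Big(2T_0+2Nz-\frac dz+\sum(r_i^{-1}-2r_i)+O(\sqrt N+r_{\min}^{-1})\Big).\end{aligned}\tag{14}$$

Now take $z=c$, so that $2T_0+2Nz=d/z$. Since $Nu_0^2\to0$, the law of $r$ under $P_*$ is within $o(1)$ of the Rayleigh product law in total variation. Hence the triple is regular w.h.p., $r_{\min}=\Theta_P(N^{-1/2})$, and $T-T_0=O_P(\sqrt M)$.

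Truncating $r_i^{-1}$ at $\Lambda\sqrt N$ changes nothing w.h.p. Chebyshev's inequality and Lindeberg's theorem then give

$$\frac{\sum r_i^{-2}}{N\log N}\to1\ \text{in probability},\qquad\frac{\sum(r_i^{-1}-2r_i)}{\sqrt{N\log N}}\Rightarrow\mathcal N(0,1).$$

As $Nc^2/d=\kappa/2$, we get $A\to a$ and $\mu\to0$ in probability, and $B\Rightarrow\mathcal N(0,a)$.

*(a)* The lower bound follows from (13) and Lemma 9(a). The upper bound is (12) with $u=u_0$.

*(b)* For fixed $\delta>0$, let $\theta_i=1/\max(r_i,\delta)-1/\ell$. Then
$$\mathbf 1^\top K^{-1}\mathbf 1\ge2\cdot\mathbf 1^\top\theta-\theta^\top K\theta,\qquad \|\Xi\theta\|^2/\nu=O_P(M)=o_P(N).$$
Let $N\to\infty$ and then $\delta\to0$. The law of large numbers gives $\mathbf 1^\top\theta/N\to\chi$ and

$$\frac{\theta^\top K\theta}N\to\Big(2\ell_0-\frac2\ell+\frac{\ell_0}{\ell^2}\Big)+\frac{(1-\ell_0/\ell)^2}{\ell-\ell_0}=\chi .$$

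*(c)* Combine Lemma 9(b), (9) at $\zeta=c$, and (5). The bracket in (9) tends to $\chi$, and $c(T-T_0)^2/T_0\to0$. Therefore

$$\mathbb E[W_*\mid x,v]=(1+o_P(1))\,\frac\chi{\sqrt{1-a}}\exp\Big(-\frac{B^2}{2(1-a)}\Big).$$

For $B\sim\mathcal N(0,a)$, the exponential has mean $\sqrt{1-a}$. Uniform integrability gives $\mathbb EW_*\to\chi$.

*(d)* If $M=o(\sqrt N)$, then $c=o(N^{-1/2})$ and w.h.p. all $x_i>0$.

Suppose $M/\sqrt N\to\infty$, and let $i$ minimize $r_i$. Then $x_i=-(1+o_P(1))M/(\ell N)$. Let $g_j$ be the columns of $\tilde G$. Put $\nu_0=(\ell-\ell_0)N$ and $b=1/(N+\ell_0\nu_0)$. Take $\theta_i=1$, and $\theta_j=-b\,g_j^*g_i$ for $j\ne i$. Conditioning on $(x,g_i)$ shows that $x^\top\theta$ and $\mathbf 1^\top\theta$ are $O_P(1)$, and that

$$\|G\theta-(1-bN)g_i\|=o_P(\sqrt M),\qquad\sum_{j\ne i}x_j|\theta_j|^2=(1+o_P(1))\,b^2\ell_0MN .$$

Consequently

$$\theta^*K_{\mathbb C}\theta=\frac MN\Big(\frac1{\ell-\ell_0+1/\ell_0}-\frac1\ell+o_P(1)\Big).$$

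This is negative w.h.p., because $\ell_0<1$. ∎

## Appendix G: Proof of Lemma 7

We deplete the small $r_i$ just enough to bring $A$ below one. Here $c\asymp\kappa\asymp1/\log N$. Let the $r_i$ be independent with density

$$\frac{2r}{\hat Z}\exp\Big(-r^2-\sigma(r^{-1}-2r)-\frac{\sigma^2}{2r^2}\Big),\qquad r>0 .$$

*The normalizer.* Let $F(y)=e^{-y-y^2/2}$. Since $\int_0^\infty2(r-\sigma)e^{2\sigma r-r^2}dr=1$,
$$\hat Z-1=\int_0^\infty 2re^{2\sigma r-r^2}\big(F(\sigma/r)-1+\sigma/r\big)\,dr.$$
Substitute $y=\sigma/r$. By dominated convergence, $\hat Z=1+(I+o(1))\sigma^2$ as $\sigma\to0$, where

$$I=\int_0^\infty\frac{2(F-1+y)}{y^3}dy=\int_0^\infty\frac{F''}ydy=\int_0^\infty(y+2)F\,dy=1+\int_0^\infty F\,dy>\frac32 .$$

The last step is the usual lower bound for Mills' ratio at $1$.

*The parameters.* Direct integration gives
$$\mathbb Er^{-2}=2\log(1/\sigma)+O(1),\qquad \mathbb E(r^{-1}-2r)=O(\sigma\log(1/\sigma)),\qquad \mathbb Er=\ell_0+O(\sigma),$$
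and $\mathbb Er^{-k}=O(\sigma^{2-k})$ for $k=3,4$. By continuity, choose $\sigma$ so that
$$N\,\mathbb Er^{-2}=d/c^2-N/2 .$$
Then $\log(1/\sigma)=1/\kappa+O(1)$, so $N\sigma^2=N^{1-1/a+o(1)}$. Define

$$\Psi(\Delta)=d\Delta/c-d\log(1+\Delta/c)+N\Delta^2 .$$

On $|\Delta|\le C\sigma$ we have $\Psi''=d/c^2+2N+o(N)\asymp N\log N$. So there is $\Delta=O(\sigma)$ with $\Psi'(\Delta)=-N\,\mathbb E(r^{-1}-2r)$. Set $z=c+\Delta$ and $x=r-z\mathbf 1$, and draw $(G,T)$ as under $P_u$. Note that $\Psi'(\Delta)=2T_0+2Nz-d/z$.

*A set of good $x$.* By the Berry–Esseen theorem, $\sum(r_i^{-1}-2r_i)$ is within $\sqrt N$ of its mean with probability at least $1/(C\sqrt{\log N})$. By a union bound and Chebyshev's inequality, each of the following fails with polynomially small probability:

$$r_{\min}\ge\frac\sigma{\log N},\quad\Big|\sum r_i^{-2}-N\mathbb Er^{-2}\Big|\le\frac N{\log N},\quad\Big|\sum r_i-\ell_0N\Big|\le\frac N{\log N},\quad\sum r_i^{-3/2}\le CN .$$

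Fix $x$ with all five properties. When $|T-T_0|\le\sqrt N$, (14) gives, for a fixed $\delta>0$,
$$1-A=(1+o(1))\kappa/4,\qquad B^2=O(\kappa),\qquad \mu\le N^{-\delta}.$$

*The determinant.* By (13), Lemma 9(a) and Markov's inequality, there is a set of $v$ of probability at least $1/2$ on which
$$|T-T_0|\le\sqrt N\quad\text{and}\quad P(\lambda_{\min}(K)<1/N\mid x,v)\le N^{-\delta}.$$
For such $v$, Lemma 9(b),(c) and Cauchy–Schwarz show that this exceptional event contributes a fraction $o(1)$ of $\mathbb E[\det K_\perp\mid x,v]$. Off the event, $\det K\ge\det K_\perp/N$. With (9), we obtain

$$\mathbb E[\det K;\,K\succ0\mid x,v]\ge N^{-C}\Big(\frac d{2e\nu z}\Big)^de^{2\nu z}\prod_ir_i .$$

*The count.* Insert this into (4), change to the present law, and use (5). On a set of $(x,v)$ of probability at least $1/(C\sqrt{\log N})$, the logarithm of the integrand is at least

$$\Psi(\Delta)+N\log\hat Z+\sigma\sum(r_i^{-1}-2r_i)+\frac{\sigma^2}2\sum r_i^{-2}-o(N\sigma^2).$$

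The first sum equals $-\Psi'(\Delta)+O(\sqrt N)$. Completing the square gives
$$\Psi(\Delta)-\sigma\Psi'(\Delta)\ge-\tfrac12\sigma^2(d/c^2+2N)-o(N\sigma^2).$$
The logarithm is therefore at least $(I-5/4-o(1))N\sigma^2$. Since $I>3/2$, the lemma follows. ∎

## Appendix H: Proof of Theorem 4

Let $\Omega$ be the event that $\eta\|\Phi\|^2\le(1+\eta_0)/2$ and $\max\|\Phi w\|\le(\ell+\ell_0)N/2$. It holds w.h.p. On $\Omega$, every $w$ has $\nu\asymp N$ and $\|x\|\le C\sqrt N$. It also has $T\asymp N$, since $\nu T=\operatorname{Re}e^*h\ge L(L-\|\Phi w\|)$. The third derivative of $f$ has norm at most $CN^{3/2}\le N^2$.

Let $\omega(t)$ be the volume of a ball of radius $t$ in $\mathbb R^N$. Define the smoothed count

$$\tilde{\mathcal N}=\int1\big\{\|\nabla f\|\le\nu N^{-7},\ H\succeq-1/N\big\}\,\frac{\det(H+2/N)}{\omega(\nu N^{-7})}\,d\theta .$$

*Each approximate minimum contributes nearly one.* Let $\theta_0$ satisfy the two conditions of the theorem. On the ball of radius $N^{-4}$ about $\theta_0$, we have $H\succeq-1/N$, and $\nu$ varies by a factor $1+O(N^{-4})$. On this ball the map

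$$\psi(\theta)=\nabla f(\theta)-\nabla f(\theta_0)+\tfrac2N(\theta-\theta_0)$$

is the gradient of a $(1/N)$-strongly convex function. So it is injective, and its image contains the open ball of radius $N^{-5}$.

The inequality $\langle\psi,\theta-\theta_0\rangle\ge\|\theta-\theta_0\|^2/N$ implies $\|\nabla f(\theta)-\nabla f(\theta_0)\|\le\|\psi(\theta)\|$. Changing variables to $\psi$, the ball contributes at least $(1-O(N^{-2}))^N=1-o(1)$ to $\tilde{\mathcal N}$.

*The expectation is at most $1+o(1)$.* Apply the second part of Lemma 1. It bounds $\mathbb E[\tilde{\mathcal N}1_\Omega]$ by an average over $\|y\|\le N^{-7}$ of integrals of the form (4). In these, $L^2$ becomes $L_y^2=L^2-(\sum y_i)^2$, and $K$ is replaced by a positive semidefinite matrix $K'\preceq K+CN^{-2}$. The integration is restricted to $\nu,T\asymp N$ and $\|x\|\le C\sqrt N$.

Along the path $x+t\mathbf 1$, with $G$ and $T$ fixed,

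$$\frac{dK}{dt}\succeq\Big(I+\frac{\mathbf 1x^\top}\nu\Big)^{\!\top}\Big(I+\frac{\mathbf 1x^\top}\nu\Big)\succeq\frac1C,$$

because the last factor has the bounded inverse $I-\mathbf 1x^\top/T$. So $K'\preceq K(x+t\mathbf 1)$ for $t=CN^{-2}$. This translation changes the other factors of (4) by $1+O(1/N)$.

Each integral is thus at most $1+o(1)$ times $\mathbb E\mathcal N$ at target norm $L_y$. By Theorem 1, this tends to one along every sequence of such $y$. Hence $\mathbb E[\tilde{\mathcal N}1_\Omega]\le1+o(1)$.

On $\Omega$, the point $w^\star$ already contributes $1-o(1)$. It follows that $\tilde{\mathcal N}<3/2$ w.h.p. Then no second, disjoint ball exists, which proves the first claim.

*Iteration count.* The vector $w-\eta\Phi^*(\Phi w-h)$ has entries of modulus $O(\sqrt N)$. So a PGD step moves $w$ by at least $\|\nabla f\|/(CN^{3/2})$. It lowers $f$ by at least $\frac12(1/\eta-\|\Phi\|^2)$ times the squared displacement, which in step 1 is at least $N^{-18}/C$. Step 2 lowers $f$ by at least $N^{-9}/5$. Since $0\le f\le CN^2$, step 3 is reached within $O(N^{20})$ iterations.

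At $w^\star$, the matrix $M_\eta$ is symmetric for the inner product with weights $1-\eta\gamma_i\in[1/C,C\sqrt N]$. The PGD map has bounded second derivative near $w^\star$. So w.h.p., on the weighted ball of radius $N^{-3}$, it contracts toward $w^\star$ by the factor $(1+\rho(M_\eta))/2$. Step 3 starts inside this ball, and Theorem 2 finishes the proof. ∎

## Appendix I: Auxiliary Lemmas

Here $Y$ is any deterministic real symmetric matrix, $\nu>0$, and $\Xi$ is real standard with $d$ rows. We put $Q=Y+\Xi^\top\Xi/\nu$. By rotation invariance we may take $Y=\operatorname{diag}(y_j)$.

**Lemma 8.** *Let $z>0$, $t_k=(k/d)e^{k/d}$ and $\zeta_k=z\big(\cos\varphi+i\sqrt{\sin^2\varphi+t_k}\big)$. Then*

$$\mathbb E\det Q=\frac{d!}{(2\nu z)^d}\int_{-\pi}^\pi e^{2\nu ze^{i\varphi}-id\varphi}\det(Y+ze^{i\varphi})\frac{d\varphi}{2\pi},$$

$$\|\det Q\|_2\le\frac{C\,d!}{(2\nu z)^d}\sum_{k=0}^d(k+1)e^{-k/2}\int_{-\pi}^\pi e^{2\nu z\cos\varphi}|\det(Y+\zeta_k)|\,d\varphi .$$

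*Proof.* Expand $\det Q=\sum_JD_J\prod_{j\notin J}y_j$, where $D_J=\det(\Xi_J^\top\Xi_J/\nu)$. Write $(d)_k$ for the falling factorial. Gram–Schmidt expresses $D_J$ as a product of independent chi-square variables, so $\mathbb ED_J=(d)_{|J|}(2\nu)^{-|J|}$. Cauchy's formula gives the first identity.

Let $j=|J\cap J'|$ and $\beta_k=(k+1)/\binom dk$. Orthogonalizing the common columns first gives

$$\mathbb E[D_JD_{J'}]=\frac{(d+2)_j}{(d)_j}\,\mathbb ED_J\,\mathbb ED_{J'},\qquad\frac{(d+2)_j}{(d)_j}=\sum_k\binom jk\beta_k .$$

The second identity holds because, for $b\sim\mathrm{Beta}(d+1,2)$, its left side is $\mathbb Eb^{-j}$ and $\beta_k=\mathbb E(1/b-1)^k$. With $\zeta=ze^{i\varphi}$, it follows that

$$\mathbb E(\det Q)^2=\sum_{|J|\le d}\beta_{|J|}\bigg|\frac{d!}{(2\nu z)^d}\int e^{2\nu\zeta-id\varphi}\zeta^{|J|}\prod_{j\notin J}(y_j+\zeta)\frac{d\varphi}{2\pi}\bigg|^2 .$$

The bounds $(d)_k\ge d^ke^{-k^2/d}$ and $k!\le e(k+1)(k/e)^k$ give $\beta_k\le e(k+1)^2e^{-k}t_k^k$. Moreover,

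$$t_k^k\sum_{|J|=k}z^{2k}\prod_{j\notin J}|y_j+\zeta|^2\le\prod_j\big(|y_j+\zeta|^2+t_kz^2\big)=|\det(Y+\zeta_k)|^2 .$$

Minkowski's inequality completes the proof. ∎

**Lemma 9.** *Let $z>0$, and suppose the eigenvalues $p_j$ of $Y+z$ are positive. Define*

$$A=\frac{z^2}d\sum p_j^{-2},\qquad B=\frac z{\sqrt d}\Big(2\nu+\sum p_j^{-1}-\frac dz\Big),\qquad\mu=\frac z{\sqrt d\,p_{\min}}.$$

*Assume $A<1$, and put $\mathcal D=\big(\frac d{2e\nu z}\big)^de^{2\nu z}\det(Y+z)\,(1-A)^{-1/2}$.*

- *(a) $P\big(\lambda_{\min}(Q)<(1-A)^2p_{\min}/32\big)\le C(1+B^2)\mu^2(1-A)^{-4}$.*
- *(b) Along any sequence with $B^2=O(1-A)$ and $\mu+d^{-1/2}=o((1-A)^{3/2})$, we have $\mathbb E\det Q=(1+o(1))\,\mathcal D\,e^{-B^2/(2(1-A))}$.*
- *(c) If in addition $z\to0$, $1-A\ge z/C$ and $z\sum p_j^{-3/2}\le Cd$, then $\|\det Q\|_2\le C(1-A)^{-2}\mathcal D$.*

*Proof.* (a) Let $g,g'$ be independent standard vectors, with $g'\in\mathbb R^d$. Gordon's comparison inequality [20, Theorem 3] states that, for a continuous $\psi$ on a compact set of unit vectors,
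$$P\big(\exists\theta:\|\Xi\theta\|<\psi(\theta)\big)\le2P\big(\exists\theta:\|g'\|-g^\top\theta\le\psi(\theta)\big).$$
Apply it on $\{\theta^\top Y\theta\le t\}$ with $\psi^2=\nu(t-\theta^\top Y\theta)$. This gives

$$P(\lambda_{\min}(Q)<t)\le2P\Big(\min_{\|\theta\|=1}\big[(\|g'\|-g^\top\theta)_+^2/\nu+\theta^\top Y\theta\big]\le t\Big).$$

Put $\beta=z\sqrt{2/d}$ and $\Pi=Y+z$. Use $s_+^2/\nu\ge2\beta s-\nu\beta^2$ and complete the square. The bracket is at least $p_{\min}\|\theta-\beta\Pi^{-1}g\|^2+E$, where

$$E=2\beta\big(\|g'\|-\sqrt{d/2}\big)-\beta^2\big(g^\top\Pi^{-1}g-\tfrac12\operatorname{tr}\Pi^{-1}\big)-Bz/\sqrt d .$$

We have $\mathbb EE^2\le C(1+B^2)\mu^2p_{\min}^2$. The variable $\|\beta\Pi^{-1}g\|$ has mean at most $\sqrt A$ and variance at most $\mu^2$. If it is at most $\sqrt A+(1-A)/4$, then $\|\theta-\beta\Pi^{-1}g\|\ge(1-A)/4$. Chebyshev's inequality gives (a).

(b) Let $\omega_j=z(e^{i\varphi}-1)/p_j$. After division by $e^{2\nu z}\det(Y+z)$, the first integrand of Lemma 8 is

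$$\exp\big((d+B\sqrt d)(e^{i\varphi}-1)-id\varphi\big)\prod_j(1+\omega_j)e^{-\omega_j}.$$

For every complex $\omega$,

$$|(1+\omega)e^{-\omega}|\le\exp\min\big(|\omega|^2/2,\ 2|\omega|^{3/2}\big).\tag{15}$$

So the integrand has modulus at most $\exp(-(1-o(1))d(1-A)(1-\cos\varphi))$. Put $\varphi=t/\sqrt{d(1-A)}$, and note that $\sum|\omega_j|^3\le\mu|t|^3(1-A)^{-3/2}$. For fixed $t$, the integrand equals
$$\exp\big(-t^2/2+itB/\sqrt{1-A}+o(1)\big).$$
Dominated convergence and Stirling's formula give (b).

(c) Use the second bound of Lemma 8, now with $\omega_j=(\zeta_k-z)/p_j$. The normalized integrand is
$$e^{-(d+B\sqrt d)(1-\cos\varphi)}\prod_j|(1+\omega_j)e^{-\omega_j}|.$$

For $k\le d(1-A)/2$, the first bound in (15) makes the product at most $\exp(Ad(1-\cos\varphi+t_k/2))$. Here $Ae^{k/d}\le1-(1-A)/4$, so these terms sum to at most $C(1-A)^{-2}\mathcal D$.

For larger $k$ we have $t_k\ge z/C$. The second bound in (15) then makes the product at most $\exp(Cz^{1/4}d(1-\cos\varphi+t_k))$. These terms sum to $O(\mathcal D)$. ∎

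**Lemma 10.** *Let $c,R,\kappa$ be as in Section IV-D, $\tau^2=\kappa/N=c/R$, and $\nu\asymp N$. Let $Y$ have size $N-1$ and eigenvalues $y_0\le y_1\le\cdots$. Put $p_j=\max(y_j+c,u)$ for $j\ge1$. Suppose that, for a fixed $A_0<1$ and some $\Delta\ge0$,*

$$\frac{\tau^2}2\sum p_j^{-2}\le A_0,\qquad\sum p_j^{-3/2}\le CN,\qquad\nu+\frac12\sum p_j^{-1}\ge R-\Delta .$$

*Then there is a random variable $Z\ge0$ such that $\lambda_{\min}(Q)\le y_0+c+Z$ whenever $Q\succeq0$. For large $N$ and all integers $m\ge1$,*

$$\|Z\|_m\le C\big(\tau\sqrt m+m/N+\tau^2\Delta+\tau^2/u\big).$$

*Proof.* Put $s=\tau\sqrt m$. For a set $J$ of $k\le d$ indices $j\ge1$, let $Y_J=\operatorname{diag}(p_j-c+ks)_{j\ge1,\,j\notin J}$, and define

$$q_J=\inf_\theta\big\{\|\xi+\Xi\theta\|^2/\nu+\theta^\top Y_J\theta\big\}.$$

In this definition $\xi$ and $\Xi$ are independent and standard, with $d-k$ rows. Testing $Q$ on vectors with $\theta_0=1$, and using $p_j-c\ge y_j$, shows that we may take $Z=(q_\emptyset-c)_+$. Let $b_k=\max_{|J|=k}\|(q_J-c)_+\|_m$. Then $b_d=0$.

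Let $k<d$, and rotate $\xi$ onto the first axis. Let $g$ be the first row of $\Xi$ and $\Xi_-$ the remaining rows. Put $Q_-=Y_J+\Xi_-^\top\Xi_-/\nu$. If $Q_-\not\succ0$, then $q_J\le0$ almost surely. Otherwise

$$q_J=\frac{\|\xi\|^2}{\nu+g^\top Q_-^{-1}g}.$$

Given $Q_-\succ0$,
$$\mathbb Ee^{-sg^\top Q_-^{-1}g}=\det(I+sQ_-^{-1})^{-1/2}\le e^{-\frac s2\operatorname{tr}(Q_-+s)^{-1}}.$$
Hence $g^\top Q_-^{-1}g\ge\frac12\operatorname{tr}(Q_-+s)^{-1}-E/s$, where $E\ge0$ and $P(E>t)\le e^{-t}$.

By Schur's formula, the $j$th diagonal entry of $(Q_-+s)^{-1}$ is at least $1/(p_j+Z_j)$. Here $Z_j=(k+1)s+(q_j-c)_+$, and $q_j$ has the law of $q_{J\cup\{j\}}$. The denominator of $q_J$ is therefore at least $\max(\nu,R-X_1-X_2)$, with

$$X_1=\frac12\sum_{j\notin J}\frac{Z_j}{p_j(p_j+Z_j)},\qquad X_2=\Delta+\frac ku+\frac Es .$$

Since $d/2=cR$ and $\nu\asymp R\asymp N$,

$$(q_J-c)_+\le(\|\xi\|^2-d/2)_+/\nu+\tau^2\big(X_1+CX_1^2/N+CX_2\big).$$

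We have $X_1\le\frac12\sum Z_jp_j^{-2}$. Also $X_1\le\sum Z_j^{1/2}p_j^{-3/2}$, so Cauchy–Schwarz gives $X_1^2\le CN\sum Z_jp_j^{-3/2}$. Taking $L^m$ norms,

$$b_k\le(A_0+C\kappa)\big(b_{k+1}+(k+1)s\big)+C\big(\tau\sqrt m+m/N\big)+C\tau^2\big(\Delta+k/u+m/s\big).$$

The factor $A_0+C\kappa$ is bounded away from $1$. Iterating from $b_d=0$ gives the stated bound on $b_0$. ∎
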